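\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\DB}{\overline{\mathbb{D}}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\db}{\bar\partial}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}

\title{The worst-case cost of SISO strong stabilization, with sharp growth of the constant in Treil's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear time-invariant single-input single-output (SISO) plant can be stabilized by a stable controller exactly when it has the parity interlacing property. We determine how much performance this can cost when the controller order is unrestricted. The plants are real, rational and proper. The {\em margin} of a plant is the distance from its normalized co-prime factors to a right half plane cancellation or a failure of parity interlacing. We prove that every plant with margin at least $\delta$ has a stable stabilizing controller whose own gain and four closed-loop gains are at most $\exp(c_1\delta^{-1}\ln(e/\delta))$. Conversely, for every small $\delta$ and every relative degree, we construct a plant with margin at least $\delta$ for which every stable stabilizing controller has a sensitivity peak of at least $\exp(c_2\delta^{-1}\ln(e/\delta))$. Here $c_1$ and $c_2$ are positive absolute constants. Unstable controllers, by comparison, are known to achieve closed-loop gains polynomial in $1/\delta$. Our results also give the exact order of the logarithm of the best constant in Treil's theorem that $H^\infty$ has stable rank one, along with a short new proof of that theorem. The proof lets the branch numbers of a logarithm be real, solves the resulting convex problem by duality, and then rounds to integers.\\

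\noindent {\bf Keywords}: SISO, strong stabilization, sensitivity, parity interlacing, stable rank
\end{abstract}

\section{Introduction}

A stable controller can be powered up and tested with the feedback loop open. Stabilization by such a controller is called {\em strong}. Youla {\em et al.}\ \cite{youla} showed that it is possible exactly when the plant has the parity interlacing property (PIP): any two zeros in $[0,\infty]$ enclose an even number of real poles.

The PIP does not say whether any of the resulting controllers is usable. Smith and Sondergeld \cite{smith} showed that plants of fixed order can need stable controllers of arbitrarily high order. G\"unde\c{s} and \"Ozbay \cite{gundes} give simple designs for restricted pole-zero patterns. Ganesh and Pearson \cite{ganesh} reduce sensitivity minimization by stable controllers, for a given plant, to Nevanlinna-Pick problems indexed by branches of a logarithm; see also \cite{gumussoy}. Our starting point is the paper of Faruqi and Chatterjee \cite{fc}. They design stable controllers for relative degree below three by first allowing real exponents and then adjusting them to integers. They also point out that plants close to violating the PIP may lead to very sensitive designs. We ask how much sensitivity is unavoidable, whatever the design method.

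To ask this precisely we need to measure closeness to failure. Throughout, a plant is a real, rational, proper transfer function, and RHP means the closed right half plane together with infinity.

\begin{dfn}\label{margin}{\em Write $P=N/D$, where $N$ and $D$ are real, rational, stable and proper, have no common RHP zero, and satisfy $|N|^2+|D|^2=1$ on the imaginary axis. These normalized factors are unique up to a common sign. The {\em margin} $\delta(P)$ is the largest $\delta\ge0$ such that
\begin{enumerate}
\item[(i)] $|N|^2+|D|^2\ge\delta^2$ in the RHP, and
\item[(ii)] $D$ has a single strict sign on $\{s\in[0,\infty]:|N(s)|<\delta\}$.
\end{enumerate}}
\end{dfn}

The PIP holds exactly when $\delta(P)>0$. Remark \ref{dist} below shows that $\delta(P)$ is a distance to failure.

Let $S=1/(1+PC)$ be the sensitivity. If the controller $C$ may be unstable, then Uchiyama's estimate in the corona theorem (see \cite{trent,treil02}) lets us make $S$, $PS$, $CS$ and $PCS$ all $O(\delta^{-2}\ln(e/\delta))$ whenever $\delta(P)\ge\delta$. Our main result is the corresponding law for stable controllers of unrestricted order. For small $\delta$,
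\begin{equation}\label{law}
\sup_{\delta(P)\ge\delta}\ \ \inf_{C\ \text{stable, stabilizing}}\ \ln\|S\|_\infty\ \asymp\ \frac1\delta\ln\frac e\delta ,
\end{equation}
where $\asymp$ means equality up to absolute constant factors. The upper bound holds simultaneously for $C$ and all four closed-loop transfer functions. The lower bound holds within each relative degree.

The closest earlier results are in function theory. Treil \cite{treil92} proved the following. If $f_1,f_2\in H^\infty$ have norm at most one and $|f_1|+|f_2|\ge\delta$, then $f_1g_1+f_2g_2=1$ has a solution with $g_1$, $1/g_1$ and $g_2$ in $H^\infty$ and bounded by a constant depending only on $\delta$. In algebraic terms, $H^\infty$ has stable rank one. Wick \cite{wick} proved the version with real coefficients, under a sign hypothesis from which we take (ii). The finiteness of the supremum in Eq.\ (\ref{law}) is therefore due to them. Their proofs use Carleson contours, and their statements leave the constant unspecified. We know of no earlier determination of its growth. Our proof uses neither their theorems nor Carleson contours, and shows that the logarithm of the best constant has order $\delta^{-1}\ln(e/\delta)$.

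\section{Motivation for the approach}\label{motiv}

A stable $C$ stabilizes $P=N/D$ exactly when
\begin{equation}\label{unit}
U=D+NC
\end{equation}
is a {\em unit}, meaning that $U$ and $1/U$ are both stable \cite{vid}. In that case
\begin{equation}\label{four}
S=\frac DU,\qquad PS=\frac NU,\qquad CS=\frac{CD}U,\qquad PCS=\frac{CN}U .
\end{equation}
We mostly use the variable $z=(s-1)/(s+1)$. It takes the RHP to the closed unit disc $\DB$, the imaginary axis to the unit circle $\TT$, and $[0,\infty]$ to $[-1,1]$.

\begin{ex}\label{ex1}{\em Let $0<\beta<1/2$, let $k\ge\ln(1/\beta)$ be even, and take
$$N=z^{k+1},\qquad D=\frac{\beta+z^k}{1+\beta z^k}.$$
The normalized factors are $N/\sqrt2$ and $D/\sqrt2$. We have $D>0$ on $[-1,1]$. Where $|D|<\beta/2$ we have $|z|^k>\beta/2$, and so $|N|>\beta/8$. Hence $\delta(P)\ge\beta/12$.

The polynomial $X=\beta^{-1}+(1-\beta^{-2})z^k$ agrees with $1/D$ through order $k$. So $C=(1-XD)/(NX)$ is stabilizing, with $S=XD$ and $\|S\|_\infty=\beta^{-2}+\beta^{-1}-1$.

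Now let $C$ be stable and stabilizing, and put $K=\ln\|S\|_\infty=\ln\|1/U\|_\infty$. The analytic function
$$K+\ln U=K+\ln\beta+(\beta^{-1}-\beta)z^k+\cdots$$
has non-negative real part. By Carath\'eodory's coefficient inequality, $\beta^{-1}-\beta\le2(K+\ln\beta)$. For $\beta=0.01$ and $k=6$, the unstable controller above has a sensitivity peak of about $10^4$. Every stable controller has a peak above $5\times10^{23}$. $\blacksquare$}
\end{ex}

The exponential arises because the interpolation conditions really fall on $\ln U$. Near the zeros of $N$ we must match $\ln U$ to $\ln D+2\pi i\nu$, where the {\em branch number} $\nu$ is an integer that may differ from one region to another. Only the real part of $\ln U$ needs to be bounded. The difficulty is to choose arbitrarily many integers well.

We borrow the order of attack from \cite{fc}: take logarithms, let the integers be real, and restore integrality at the end. In \cite{fc} the integers are exponents in a product formula for $U$, whereas ours are the branch numbers. With real branch numbers the problem is convex. Its dual involves a single-valued harmonic function that vanishes on $\TT$, and the maximum principle will bound that function. Rounding then costs no more than the bound for the convex problem.

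\section{Background theory}

We first justify the interpretation of the margin. Write $W=(|N|^2+|D|^2)^{1/2}$. For normalized factors, $W\le1$ in the RHP by the maximum principle.

\begin{rem}\label{dist}{\em Consider stable perturbations $N_1,D_1$ with $\sup(|N_1|^2+|D_1|^2)^{1/2}<\delta(P)$. They cannot create a common RHP zero. If they are real, they also preserve the PIP. Indeed, at a real zero of $N+N_1$ we have $|N|<\delta(P)$ and $D^2\ge\delta(P)^2-N_1^2>D_1^2$.

Conversely, a complex constant perturbation of size $\min W$ creates a common zero. If $\delta(P)<\delta<\min W$, then $D$ has opposite signs on two neighboring intervals of $\{s\in[0,\infty]:|N|\le\delta\}$. At their facing ends $N$ has the same value, $\delta$ or $-\delta$. Subtracting that value from $N$ violates the PIP.}
\end{rem}

We call a function $f$ on the disc {\em real} if $f(\bar z)=\overline{f(z)}$, and say {\em real-valued} otherwise. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$. Smooth means smooth on $\DB$. Area measure is $dA$, and arc length on $\TT$ is normalized to total mass one. The Poisson kernel is $\PP_w(\omega)=(1-|w|^2)/|e^{i\omega}-w|^2$, and $\PP[\phi]$ is the Poisson integral of $\phi$.

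\begin{dfn}{\em For smooth $g$, and for continuous $m\ge0$ on $\DB$, put
$$\|g\|_*=\sup_{\|f\|_{H^1}\le1}\left|\int_\DD fg\,dA\right|,\qquad
[m]=\sup_{\|f\|_{H^2}\le1}\int_\DD|f|^2m\ln\frac1{|z|}\,dA .$$}
\end{dfn}

We use three standard facts from Wolff's proof of the corona theorem; see \cite[Chapters IV and VIII]{garnett} and \cite[Appendix 3]{nik}.

\medskip\noindent{\bf Duality.} Every smooth $g$ equals $\db v_0$ for a smooth $v_0$, and $\oint_\TT fv_0\,dz=2i\int_\DD fg\,dA$ for $f\in H^1$. The dual of the continuous functions on $\TT$, modulo the closure of the polynomials, is $H^1$. Thus $\|g\|_*/\pi$ is the distance on $\TT$ from $v_0$ to the polynomials. This has two consequences, the second by the Hahn-Banach theorem.
\begin{enumerate}
\item[(D1)] There is a smooth $v$ with $\db v=g$ and $|v|\le\|g\|_*+1$ on $\TT$.
\item[(D2)] Let $\mathcal G$ be an affine space, over $\mathbb R$, of smooth functions. There is an $f$ with $\|f\|_{H^1}\le1$ such that $\re\int fg\,dA=\inf_{g'\in\mathcal G}\|g'\|_*$ for every $g\in\mathcal G$.
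\end{enumerate}

\noindent{\bf Wolff's estimate.} For smooth $g$,
\begin{equation}\label{wolff}
\|g\|_*\lesssim\big[|g|^2\big]^{1/2}+\big[|\partial g|\big].
\end{equation}

\noindent{\bf Uchiyama's lemma.} For smooth subharmonic $\Phi$,
\begin{equation}\label{uchi}
[\Delta\Phi]\lesssim\max\Phi-\min\Phi .
\end{equation}

Finally, if $\phi\in L^2(\TT)$ is real-valued, then $\PP[\phi]$ is the real part of an $H^2$ function of norm at most $\sqrt2\|\phi\|_2$. Hence
\begin{equation}\label{harm}
\int_\DD\PP[\phi]^2\,m\,(1-|z|)\,dA\le2[m]\,\|\phi\|_2^2 .
\end{equation}

\section{New theory: the upper bound}

From now on $0<\delta\le1$ and $L=\ln(e/\delta)$.

\begin{thm}\label{main}{\em There is an absolute constant $c$ with the following property. Let $N,D\in H^\infty$ satisfy $\delta\le W\le1$ in $\DD$. Then there is a $C\in H^\infty$ such that $U=D+NC$ is invertible in $H^\infty$ and
$$\|C\|_\infty,\ \|U\|_\infty,\ \|1/U\|_\infty\le\exp(cL/\delta).$$
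If $N$ and $D$ are real, and $D(x)>0$ at each $x\in(-1,1)$ with $|N(x)|<\delta$, then $C$ can be chosen real. If $N$ and $D$ are analytic across $\TT$, then in either case $C$ can be chosen to be a polynomial.}
\end{thm}

The control result is an immediate consequence.

\begin{thm}\label{plants}{\em There is an absolute constant $c_1$ such that every plant with $\delta(P)\ge\delta$ has a real, rational, proper, stable stabilizing controller with
$$\|C\|_\infty,\ \|S\|_\infty,\ \|PS\|_\infty,\ \|CS\|_\infty,\ \|PCS\|_\infty\le\exp(c_1L/\delta).$$}
\end{thm}

\pf Choose the common sign of the normalized factors so that the sign in Definition \ref{margin}(ii) is positive. Apply Theorem \ref{main} and Eq.\ (\ref{four}). A real polynomial in $z$ is a proper transfer function with all its poles at $s=-1$. $\blacksquare$

\medskip
The rest of this section proves Theorem \ref{main}. It suffices to treat $N$ and $D$ analytic across $\TT$. The general case follows by applying that case to $N(rz),D(rz)$ and taking a locally uniform limit of a subsequence as $r\to1$. We also assume $N\not\equiv0$, since otherwise $C=0$ works. We refer to the second assertion of the theorem as the {\em real case}.

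As in \cite{treil92}, we build a smooth logarithm with bounded real part and then correct it to an analytic one. What is new is the way this logarithm is found and estimated.

\subsection{The form of the logarithm}

Take an open disc, concentric with $\DD$ and slightly larger, and let $G$ be the part of it where $|N|<\delta/2$. If the enlargement is small, $D$ has no zeros in $G$, and in the real case $D>0$ at the real points of $G$. The components of $G$ are simply connected, by the maximum principle. So $\ln(D/\delta)$ has an analytic branch $\ell$ on $G$.

In the real case we choose $\ell(\bar z)=\overline{\ell(z)}$. This is possible because a component is either paired with a different, conjugate component, or contains a real point at which we can take $\ell$ real-valued.

Fix a smooth $\kappa:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put
$$\epsilon=\delta/20,\qquad E=\{z\in\DB:|N|\le\epsilon\},\qquad\Omega=\DB\setminus E,\qquad\chi=\kappa(|N/D|^2).$$
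Then $\chi=1$ near $E$, and $\chi=0$ near the zeros of $D$.

\begin{dfn}{\em A {\em phase} is a smooth real-valued function $\theta$ such that $d\theta=d\arg D$ on a neighborhood of $E$ in $\DB$.}
\end{dfn}

Phases exist, since we can multiply $\im\ell$ by a cutoff function. They form an affine space. For a phase $\theta$ define
$$V=\chi\ln|D/\delta|+i\theta .$$
On the support of $\chi$ we have $\delta/\sqrt5\le|D|\le1$, so $|\re V|\le L$. Near $E$,
\begin{equation}\label{branch}
V=\ell+2\pi i\nu,\qquad\nu\text{ real-valued and locally constant}.
\end{equation}
The values of $\nu$ are the real branch numbers of Section \ref{motiv}. Since $\db\ln|D|=-i\,\db\arg D$, we have $\db V=N(g_1+g_\theta)$, where
$$g_1=\frac{\ln|D/\delta|\;\db\chi}{N},\qquad g_\theta=\frac{i(\db\theta-\chi\,\db\arg D)}{N}.$$
Both functions vanish near $E$ and are smooth.

To estimate them, let
$$\varphi=\ln(W/\delta),\qquad\sigma=\frac{|N'D-ND'|}{W^2},\qquad m=\sigma^2+e^{-\varphi}|\nabla\varphi|^2 .$$
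Then $0\le\varphi\le L$, and direct calculation gives
$$\Delta\varphi=2\sigma^2,\qquad\sigma^2+|\nabla\varphi|^2=\frac{|N'|^2+|D'|^2}{W^2}.$$
In particular $m\le\Delta(2\varphi+e^{-\varphi})$, so Eq.\ (\ref{uchi}) gives
\begin{equation}\label{mL}
[m]\lesssim L .
\end{equation}

The derivatives of $\chi$ are supported in $\Sigma=\{|D|\le|N|\le2|D|\}$. There $\chi$ is a fixed smooth function of the analytic function $N/D$, and $|(N/D)'|\lesssim\sigma$. Thus, on $\Sigma$,
\begin{equation}\label{onS}
|N|\asymp|D|\asymp\delta e^\varphi,\quad|\nabla\chi|\lesssim\sqrt m,\quad|\Delta\chi|\lesssim m,\quad
\left|\frac{N'}N\right|+\left|\frac{D'}D\right|\lesssim e^{\varphi/2}\sqrt m .
\end{equation}
Also $|\ln|D/\delta||\lesssim1+\varphi$ on $\Sigma$, and $(1+\varphi)e^{-\varphi/2}$ is bounded. It follows that $|g_1|^2\lesssim m/\delta^2$ and $|\partial g_1|\lesssim m/\delta$. By Eqs.\ (\ref{wolff}) and (\ref{mL}),
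\begin{equation}\label{g1}
\|g_1\|_*\lesssim L/\delta .
\end{equation}

\subsection{A bound for harmonic functions}

The next lemma replaces the contour construction. It is related in spirit to results on paths along which a subharmonic function grows \cite{lrw}, but no path has to be found.

\begin{lem}\label{escape}{\em Let $b\in H^\infty$ with $b(0)\ne0$, and let $Y=\{z\in\DD:|b(z)|>|b(0)|/e\}$. Let $u$ be real-valued, bounded and harmonic on $Y$. Suppose $|\nabla u|\le1/|b|$, and $u(z)\to0$ as $|z|\to1$ within $Y$. Then $|u(0)|\le e/(2|b(0)|)$.}
\end{lem}

\pf Put $h=1+\ln|b/b(0)|$ and $k=e/|b(0)|$. On $Y$ the function $h$ is positive, bounded and harmonic, and $|\nabla u|\le ke^{-h}$. The product $hu$ tends to zero at every boundary point of $Y$, because $h$ does so inside $\DD$ and $u$ does so on $\TT$. For either sign, let
$$\Psi=\pm hu+\frac k4\left(e^{-2h}+|z|^2\right).$$
Then
$$\Delta\Psi=\pm2\nabla h\cdot\nabla u+ke^{-2h}|\nabla h|^2+k\ \ge\ k\left(e^{-h}|\nabla h|-1\right)^2\ge0 .$$
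By the maximum principle $\Psi\le k/2$. Since $h(0)=1$, the result follows. $\blacksquare$

\subsection{Existence of good real branch numbers}

\begin{lem}\label{phase}{\em There is a phase with $\|g_\theta\|_*\lesssim L/\delta$. In the real case it can be chosen with $\theta(\bar z)=-\theta(z)$.}
\end{lem}

\pf Let $I=\inf_\theta\|g_\theta\|_*$. We may assume $I>0$. Let $f$ be given by (D2) for the affine space of all the $g_\theta$. Introduce the real-valued 1-forms
$$\alpha=\re\frac{f\,dz}{N}\quad\text{on }\Omega\cap\DD,\qquad\eta=d\theta-\chi\,d\arg D .$$
The form $\eta$ is smooth, with compact support in $\Omega$. Since $dz\wedge d\bar z=-2i\,dA$,
\begin{equation}\label{dual}
I=-\frac12\int_\DD\alpha\wedge\eta\qquad\text{for every phase.}
\end{equation}
Let $\zeta$ be any smooth, closed, real-valued 1-form on $\DB$ that vanishes near $E$. A primitive of $\zeta$ can be added to any phase, so
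\begin{equation}\label{ann}
\int_\DD\alpha\wedge\zeta=0 .
\end{equation}

\medskip\noindent{\em Step 1: $\alpha=du$, where $u$ is continuous on $\Omega$ and zero on $\Omega\cap\TT$.}
By Hardy's inequality, $f$ has a primitive $f_1$ that is continuous on $\DB$. The identity $f/N=(f_1/N)'+f_1N'/N^2$ shows that $\alpha$ has local primitives in $\Omega$ which are continuous up to $\TT$. These define $\int_\Gamma\alpha$ for every path $\Gamma$ in $\Omega$, and this integral depends continuously on $\Gamma$.

Suppose both ends of $\Gamma$ lie on $\TT$. We claim that $\int_\Gamma\alpha=0$. After a homotopy, $\Gamma$ is polygonal, lies in $\DD$ apart from its ends, and is radial near its ends. Prolong both ends radially to $|z|=2$. Average the translates $\Gamma+w$ with a smooth probability density supported in $|w|<r$. This convolution produces a smooth form $\zeta$ such that, for any integrable 1-form $\alpha'$, the integral $\int\alpha'\wedge\zeta$ is the average of $\int_{\Gamma+w}\alpha'$.

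For small $r$ the form $\zeta$ vanishes near $E$. It is closed near $\DB$, because the ends of the translates lie outside. By Eq.\ (\ref{ann}), the average of the integrals of $\alpha$ over $(\Gamma+w)\cap\DB$ is zero. Letting $r\to0$ proves the claim.

Every component of $\Omega$ meets $\TT$, by the maximum principle for $N$. So we can define $u(p)$ as the integral of $\alpha$ along any path in $\Omega$ from $\TT$ to $p$. By the claim, the choice of path does not matter. In $\Omega\cap\DD$ the function $u$ is harmonic, with $|\nabla u|=|f/N|$.

\medskip\noindent{\em Step 2: for $p\in\Sigma\cap\DD$,}
\begin{equation}\label{point}
|u(p)|\lesssim\frac{1-|p|}{|N(p)|}\;\PP\big[|f|^{1/2}\big](p)^2 .
\end{equation}
Let $\mu(z)=(p+z)/(1+\bar pz)$ and $\tilde f=(f\circ\mu)\mu'\in H^1$. By H\"older's inequality on $\TT$,
$$\|\tilde f\|_{1/6}\le\|f\circ\mu\|_{1/2}\,\|\mu'\|_{1/4}\lesssim\PP\big[|f|^{1/2}\big](p)^2\,(1-|p|).$$
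Here we used that $\int_\TT|1+\bar pz|^{-1/2}$ is bounded independently of $p$.

Put $\lambda=6^6\|\tilde f\|_{1/6}$. Let $O$ be the outer function with $|O|=\min(1,\lambda/|\tilde f|)$ on $\TT$. Then $|O|\le1$ and $|\tilde fO|\le\lambda$ in $\DD$. Since $\ln^+x\le6x^{1/6}$, we also have $|O(0)|\ge1/e$.

Take $b=(N\circ\mu)\,O$, so that $|b(0)|\ge|N(p)|/e$. Note that $|N(p)|\ge\delta/\sqrt2$. On the set $Y$ of Lemma \ref{escape},
$$|N\circ\mu|\ge|b|>|N(p)|/e^2>\delta/11 .$$
Thus $\mu(Y)$ lies in a compact subset of $\Omega$. By Step 1, $u\circ\mu$ is bounded and harmonic on $Y$ and tends to zero at $\TT$. Moreover $|\nabla(u\circ\mu)|=|\tilde fO|/|b|\le\lambda/|b|$. Lemma \ref{escape} gives $|u(p)|\lesssim\lambda/|N(p)|$, which is Eq.\ (\ref{point}).

\medskip\noindent{\em Step 3: conclusion.}
Apply Stokes' theorem to $u\eta$ on $|z|\le r$ and let $r\to1$. The boundary term disappears by Step 1. Since $d\eta=-d\chi\wedge d\arg D$, Eq.\ (\ref{dual}) gives
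$$I\le\frac12\int_\Sigma|u|\,|\nabla\chi|\left|\frac{D'}D\right|dA
\lesssim\frac1\delta\int_\DD\PP\big[|f|^{1/2}\big]^2\,m\,(1-|z|)\,dA\lesssim\frac L\delta .$$
The second inequality uses Eqs.\ (\ref{onS}) and (\ref{point}). The third uses Eqs.\ (\ref{harm}) and (\ref{mL}).

In the real case, if $\theta(z)$ is a phase then so is $-\theta(\bar z)$. This replacement changes $g_\theta(z)$ to $\overline{g_\theta(\bar z)}$, which has the same value of $\|\cdot\|_*$. We take the average of the two phases. $\blacksquare$

\subsection{From real to integer branch numbers}

Fix the phase of Lemma \ref{phase}. On $\{|N|<\epsilon\}$, write the function $\nu$ of Eq.\ (\ref{branch}) as $\nu_0+\nu_1$. Here $\nu_0$ is the nearest integer, with ties broken towards zero. Then $\nu_1$ is locally constant and $|\nu_1|\le1/2$. Put
$$\psi=\kappa(9|N|^2/\epsilon^2),\qquad\widetilde V=V-2\pi i\nu_1\psi .$$
The support of $\psi$ is a compact subset of $\{|N|<\epsilon\}$, so $\widetilde V$ is smooth. It satisfies
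\begin{equation}\label{match}
|\re\widetilde V|\le L\ \text{ everywhere},\qquad\delta e^{\widetilde V}=D\ \text{ where }|N|\le\epsilon/3 .
\end{equation}
In the real case $\nu$ and $\nu_1$ change sign under conjugation, so $\widetilde V$ is real.

We now have $\db\widetilde V=Ng$, where $g=g_1+g_\theta+g_2$ and $g_2=-2\pi i\nu_1\db\psi/N$. Let
$$m_2=\Delta\ln(\epsilon^2+|N|^2)=\frac{4\epsilon^2|N'|^2}{(\epsilon^2+|N|^2)^2}.$$
By Eq.\ (\ref{uchi}), $[m_2]\lesssim L$. On the support of $\nabla\psi$ we have $|N|\asymp\delta$ and $m_2\asymp|N'|^2/\delta^2$. Hence $|g_2|^2\lesssim m_2/\delta^2$ and $|\partial g_2|\lesssim m_2/\delta$, and Eq.\ (\ref{wolff}) gives $\|g_2\|_*\lesssim L/\delta$. Together with Eq.\ (\ref{g1}) and Lemma \ref{phase}, this shows that $\|g\|_*\lesssim L/\delta$.

\subsection{The controller}

By (D1) there is a smooth $v$ with $\db v=g$ and $|v|\le K$ on $\TT$, where $K\lesssim L/\delta$. In the real case we replace $v(z)$ by its average with $\overline{v(\bar z)}$. Define
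$$U=\delta\exp(\widetilde V-Nv),\qquad C=\frac{U-D}{N}.$$
The exponent is analytic in $\DD$ and continuous on $\DB$. We have $|\ln|U||\le2L+K$ on $\TT$, and hence in $\DB$.

Where $|N|\le\epsilon/3$, Eq.\ (\ref{match}) gives $C=D(e^{-Nv}-1)/N$. So $C$ extends continuously across the zeros of $N$, including any on $\TT$, and is analytic in $\DD$. On this part of $\TT$ we have $|C|\le Ke^K$. On the rest of $\TT$ we have $|C|\le60(|U|+1)/\delta$. These are the required bounds.

Finally, replace $C$ by a Fej\'er mean of its Taylor series that is uniformly within $\min(1,\frac12\min|U|)$ of it. This gives a polynomial, which is real in the real case, and changes only the constant $c$. Theorem \ref{main} is proved. $\blacksquare$

\begin{rem}{\em Zeros at infinity, zeros on the imaginary axis and repeated zeros all lie in the region $|N|<\epsilon/3$. They needed no separate treatment, which is why the relative degree plays no part.}
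\end{rem}

\section{Examples that attain the bound}

Example \ref{ex1} shows that an exponent of order $1/\delta$ is needed. We now show that the factor $L$ is needed too.

\begin{thm}\label{lower}{\em There are absolute constants $c_2,\delta_0>0$ with the following property. For each $0<\delta\le\delta_0$ and each integer $d\ge0$, there is a plant of relative degree $d$ with $\delta(P)\ge\delta$ such that every stabilizing $C\in H^\infty$ has
$$\|S\|_\infty\ge\exp(c_2L/\delta).$$
For $d=0$ the plant is a ratio of finite Blaschke products.}
\end{thm}

The idea is that the harmonic function $\ln|U|$ has prescribed values at the zeros of the plant. We choose zeros at which harmonic interpolation is expensive, and then prescribe bad values by putting a pole beside each zero. Finite Blaschke products also give the lower bounds for the corona problem in \cite{treil02}. The order $\delta^{-1}\ln(1/\delta)$ is familiar for analytic interpolation (see \cite{nos}). For harmonic interpolation our test weights must be real numbers, and this dictates the construction.

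We use the pseudohyperbolic metric $\rho(z,w)=|z-w|/|1-\bar wz|$ and the kernel
$$q(z,w)=\frac{1-\rho(z,w)^2}{2}=\frac{(1-|z|^2)(1-|w|^2)}{2|1-\bar wz|^2}.$$
Fix $0<\gamma<1/2$ and put $\Lambda=\ln(1/\gamma)$. In the end $\gamma$ will be a constant multiple of $\delta$.

\subsection{One step of the construction}

For $\gamma<|x|\le1$, define $t=t(x)\in(0,2)$ and $a(x)$ by
$$|x|=\sinh^2(t/2),\qquad a(x)=-\tfrac12\operatorname{sgn}(x)\sinh t .$$
Since $\PP_{e^{-t}}(\omega)=\sinh t/(\cosh t-\cos\omega)$, we have
\begin{equation}\label{X}
X_x(\omega):=x+a(x)\PP_{e^{-t}}(\omega)=-\frac{x\cos^2(\omega/2)}{|x|+\sin^2(\omega/2)}\in[-1,1].
\end{equation}
For $|x|\le\gamma$ put $t(x)=a(x)=0$ and $X_x\equiv x$. In all cases $t(x)\le2|a(x)|$.

Let $J_-(x)=\ln(|x|/\gamma)$ and $J_+(x)=3+\ln(|x|/\gamma)$ for $|x|>\gamma$, and let $J_\pm(x)=0$ otherwise. Angle brackets will denote means over the circle.

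\begin{lem}\label{step}{\em For every $x\in[-1,1]$,
$$J_-(x)\le t(x)+\langle J_-(X_x)\rangle,\qquad J_+(x)\ge t(x)+\langle J_+(X_x)\rangle .$$}
\end{lem}

\pf Only $|x|>\gamma$ needs attention. The denominator in Eq.\ (\ref{X}) equals $e^t|1-e^{-t+i\omega}|^2/4$, and $\langle\ln\cos^2(\omega/2)\rangle=-\ln4$. Therefore
$$\langle\ln|X_x|\rangle=\ln|x|-t .$$
This gives the first inequality. It also reduces the second to showing that $3+\ln(|X_x|/\gamma)$ has non-negative mean on the set where $|X_x|\le\gamma$.

Put $\omega=\pi+y$ with $|y|\le\pi$. Then $|X_x|=|x|\sin^2(y/2)/(|x|+\cos^2(y/2))$ increases from $0$ to $1$ with $|y|$. Let it equal $\gamma$ at $|y|=y_0$. Since $\gamma<|x|$, we have $\sin^2(y_0/2)<|x|+\cos^2(y_0/2)$, and so $|x|+\cos^2(y_0/2)>(1+|x|)/2$. By concavity of the sine, $|X_x|/\gamma\ge\frac12(y/y_0)^2$ for $|y|\le y_0$. The mean of $\ln(|X_x|/\gamma)$ over this interval is thus at least $-2-\ln2>-3$. $\blacksquare$

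\subsection{Choosing the zeros}

\begin{lem}\label{zeros}{\em There are a finite set $Z\subset\DD$ and real numbers $a_w$, $w\in Z$, such that, for absolute constants $0<\rho_0<1$ and $c_3$,
\begin{enumerate}
\item[(a)] $\rho(w,w')\ge\rho_0$ for distinct $w,w'\in Z$;
\item[(b)] $Q(z):=\sum_{w\in Z}q(z,w)\le\Lambda+c_3$ for all $z\in\DD$;
\item[(c)] $|\sum a_wH(w)|\le3\gamma\sup|H|$ for every bounded harmonic function $H$ on $\DD$;
\item[(d)] $\sum|a_w|\ge\Lambda/2$.
\end{enumerate}}
\end{lem}

\pf We construct generations $Z_0,Z_1,\dots$ of points, together with step functions $x_k:\TT\to[-1,1]$ having finitely many steps. Write $Q_k(z)=\sum_{w\in Z_k}q(z,w)$. Begin with $Z_0=\{0\}$, $a_0=1$, $x_0\equiv1$ and $r_0=0$.

Given the generations before the $k$th, choose $r_k<1$ so that $Q_0+\dots+Q_{k-1}\le1/4$ for $|z|\ge r_k$. Take a large integer $n$ and put $\omega_j=2\pi j/n$ for $0\le j<n$. Whenever $x=x_{k-1}(\omega_j)$ satisfies $|x|>\gamma$, include in $Z_k$ the point
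$$w=\exp(-t(x)/n+i\omega_j),\qquad\text{with weight }a_w=a(x)/n .$$
Let $\xi(\omega)=X_{x_{k-1}(\omega)}(n\omega)$. We note three limits as $n\to\infty$.

First, $x_{k-1}+\sum_{Z_k}a_w\PP_w-\xi\to0$ in $L^1(\TT)$. To see this, use the identity
$$\frac1n\sum_j\PP_{\exp(-t/n+i\omega_j)}(\omega)=\PP_{e^{-t}}(n\omega)$$
for each of the finitely many values of $t$. It shows that the difference is bounded uniformly in $n$. It also shows that the difference tends to zero inside each step, because points at a fixed angular distance or more contribute $O(1/n)$ in total.

Second, by Riemann sums, $Q_k\to\PP[t(x_{k-1})]$ locally uniformly in $\DD$, and $\sum_{Z_k}|a_w|\to\langle|a(x_{k-1})|\rangle$.

Third, on a step where $x_{k-1}=x$, the rapidly oscillating functions $J_\pm(\xi)$ converge weak-$*$ to the constants $\langle J_\pm(X_x)\rangle$. Their Poisson integrals therefore converge locally uniformly.

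The function $\xi$ has finitely many continuous monotone pieces. So it can be approximated uniformly by a step function $x_k$ with values in $[-1,1]$ such that $|x_k|>\gamma$ exactly where $|\xi|>\gamma$, apart from finitely many points. Take $n$ large and then $x_k$ close to $\xi$. By the three limits and Lemma \ref{step}, we can arrange that $Z_k\subset\{|z|>r_k\}$ and, with $e_k=2^{-k}\gamma$,
\begin{align}
\Big\|x_{k-1}+\sum_{Z_k}a_w\PP_w-x_k\Big\|_1&\le e_k,\label{i1}\\
Q_k+\PP[J_+(x_k)]&\le\PP[J_+(x_{k-1})]+e_k\quad\text{on }|z|\le r_k,\label{i2}\\
\langle t(x_{k-1})\rangle+\langle J_+(x_k)\rangle&\le\langle J_+(x_{k-1})\rangle+e_k,\label{i3}\\
\langle J_-(x_{k-1})\rangle&\le2\sum_{Z_k}|a_w|+\langle J_-(x_k)\rangle+e_k.\label{i4}
\end{align}

By Eq.\ (\ref{i3}), $\sum_k\langle t(x_k)\rangle$ is finite. Since $t(x)$ is bounded away from zero for $|x|>\gamma$, the measure of $\{|x_k|>\gamma\}$ tends to zero. Stop at an index $k_*$ where this measure is at most $\gamma$, and let $Z=Z_0\cup\dots\cup Z_{k_*}$.

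We have $\|x_{k_*}\|_1\le2\gamma$. Summing Eq.\ (\ref{i1}) gives $\|\sum_Za_w\PP_w\|_1\le3\gamma$, which proves (c). Summing Eq.\ (\ref{i4}), and including $a_0=1$, gives $2\sum_Z|a_w|\ge2+\Lambda-\gamma\Lambda-\gamma\ge\Lambda$, which proves (d).

Points of different generations have $q\le1/4$, and so $\rho\ge1/\sqrt2$. Within one generation, $|w-w'|\gtrsim1/n$ and $|1-\bar ww'|\le|w-w'|+4/n$. This proves (a).

For (b), first note that each $Q_k\lesssim1$. This is clear for $k=0$. For $k\ge1$, put $y=1-|z|$. The two angles $\omega_j$ closest to $\arg z$ contribute at most $1$ together. The others contribute at most a constant times
$$\sum_{j\ge1}\frac{y/n}{y^2+j^2/n^2}\le\frac\pi2 .$$
Now, given $z$, let $k\le k_*$ be the largest index with $|z|\ge r_k$. The generations before the $k$th contribute at most $1/4$ to $Q(z)$. For those after it, Eq.\ (\ref{i2}) telescopes, and they contribute at most $\max J_++\gamma\le\Lambda+4$. This proves (b). $\blacksquare$

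\subsection{Choosing the poles}

Transfer $Z$ to the $s$ plane. Lemma \ref{zeros} is unchanged, now with
$$\rho(s,w)=\frac{|s-w|}{|s+\bar w|},\qquad q(s,w)=\frac{2\re s\,\re w}{|s+\bar w|^2}.$$
For numbers $0\le\tau_w\le\rho_0/2$, put $p_w=w+i\tau_w\re w$. Then $\tau_w/3\le\rho(w,p_w)\le\tau_w/2$. Because these displacements are parallel to the imaginary axis, their combined effect is bounded, as follows.

\begin{lem}\label{move}{\em Let $\re s>0$, and let $w_0$ be a point of $Z$ nearest to $s$ in the metric $\rho$. Then
$$\Big|\sum_{w\ne w_0}\ln\rho(s,p_w)+Q(s)\Big|\lesssim1 .$$}
\end{lem}

\pf For $w\ne w_0$ we have $\rho(s,w)\ge\rho_0/2$, and so $\rho(s,p_w)\ge\rho_0/4$. In this range $-\ln\rho=q+O(q^2)$. Put $y_w=\re w/|s+\bar w|\le1$. The ratio $|s+\bar p_w|/|s+\bar w|$ differs from one by at most $y_w/2$, and $q(s,w)\le2y_w$. Hence
$$|\ln\rho(s,p_w)+q(s,w)|\lesssim y_w\,q(s,w)=\frac{2\re s\,(\re w)^2}{|s+\bar w|^3}.$$
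The discs with centers $w$ and radii $\rho_0\re w/4$ are disjoint, and $|s+\bar\zeta|\asymp|s+\bar w|$ for $\zeta$ in the disc about $w$. So the sum of these errors is at most a constant times
$$\int_{\re\zeta>0}\frac{\re s}{|s+\bar\zeta|^3}\,dA(\zeta)=2 .$$
The remaining term $q(s,w_0)$ is at most $1/2$. $\blacksquare$

\medskip
Define the finite Blaschke products
$$B(s)=\prod_{w\in Z}\frac{s-w}{s+\bar w},\qquad A(s)=\prod_{w\in Z}\frac{s-p_w}{s+\bar p_w}.$$
If every $\tau_w$ is positive, Lemma \ref{move} gives an absolute constant $c_4$ with
$$\big|\ln|A(w)|-\ln\tau_w+Q(w)\big|\le c_4\qquad(w\in Z).$$
Let $\tau^+=\rho_0/2$ and $\tau^-=\tau^+e^{-2c_4-2}$, and consider two choices. In the first, $\tau_w=\tau^+$ when $a_w>0$ and $\tau_w=\tau^-$ otherwise. In the second, $\tau^+$ and $\tau^-$ are exchanged. The two values of $\sum a_w\ln|A(w)|$ differ by at least $2\sum|a_w|\ge\Lambda$. We can therefore fix one of the choices so that
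\begin{equation}\label{big}
\Big|\sum a_w\ln|A(w)|\Big|\ge\Lambda/2 .
\end{equation}

Lemma \ref{move} also applies to $B$, on taking every $\tau_w=0$. With Lemma \ref{zeros}(b), it gives
\begin{equation}\label{cor}
|A(s)|+|B(s)|\gtrsim e^{-Q(s)}\big(\rho(s,p_{w_0})+\rho(s,w_0)\big)\ge e^{-Q(s)}\,\frac{\tau^-}3\gtrsim\gamma .
\end{equation}

\subsection{The plants}

\noindent{\bf Proof of Theorem \ref{lower}:} We first obtain real coefficients. For large $T>0$ let
$$D(s)=A(s-iT)\,\overline{A(\bar s-iT)},\qquad N_0(s)=B(s-iT)\,\overline{B(\bar s-iT)} .$$
These are real finite Blaschke products. As $T\to\infty$, the second factors tend to one uniformly in the quadrant $\re s\ge0$, $\im s\ge0$. Fix $T$ sufficiently large. Then $D>0$ on $[0,\infty]$. By Eq.\ (\ref{cor}) and symmetry, $|N_0|+|D|\gtrsim\gamma$ in the RHP.

Return to the disc, and let $z_w$ be the image of $w+iT$. Lemma \ref{zeros}(c) holds for the points $z_w$ by conformal invariance. For large $T$, Eq.\ (\ref{big}) gives
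\begin{equation}\label{big2}
\Big|\sum a_w\ln|D(z_w)|\Big|\ge\Lambda/4 .
\end{equation}

A bound on $S$ limits $\ln|U|$ only from below. We add a final ring of zeros to limit it from above too. For a large even $n$, let
$$R=\frac{z^n+1/2}{1+z^n/2},\qquad N=N_0R,\qquad P=N/D .$$
Where $|R|<1/4$ we have $|z|^n>1/4$, and there $|D|\ge1/2$ if $n$ is large. So $|N|+|D|\gtrsim\gamma$ still holds. The normalized factors are $N/\sqrt2$ and $D/\sqrt2$, and therefore $\delta(P)\gtrsim\gamma$.

Let $C\in H^\infty$ be stabilizing, and put $K=\ln\|S\|_\infty$. Since $|D|=1$ on $\TT$, we have $K=\ln\|1/U\|_\infty$. The harmonic function $K+\ln|U|$ is non-negative. At each zero of $N$ it is at most $K$, because $U=D$ there.

The zeros of $R$ are $n$ equally spaced points on the circle of radius $r=2^{-1/n}$. Every point of that circle is within bounded hyperbolic distance of one of them. Harnack's inequality and the maximum principle give
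$$\big|\ln|U|\big|\lesssim K\qquad\text{for }|z|\le r .$$
Applying Lemma \ref{zeros}(c) to $H(z)=\ln|U(rz)|$, we obtain $|\sum a_w\ln|U(rz_w)||\lesssim\gamma K$.

The points $z_w$ and their weights were fixed before $n$, and $r\to1$ as $n\to\infty$. By the interior gradient estimate for harmonic functions, we can choose $n$, independently of $C$, so that replacing $rz_w$ by $z_w$ changes the sum by at most $\gamma K$. But $U(z_w)=D(z_w)$. So Eq.\ (\ref{big2}) gives
\begin{equation}\label{Klow}
K\gtrsim\Lambda/\gamma .
\end{equation}

For relative degree $d\ge1$, use the plant $FP$, where $F=(1+\varepsilon s)^{-d}$. Choose $\varepsilon>0$ so small that $|F|\ge1/2$ on the bounded part of the RHP where $|D|<1/2$. Then $|FN|+|D|\gtrsim\gamma$. Normalizing this pair divides it by a real unit with modulus between $1$ and $\sqrt2$. Thus $\delta(FP)\gtrsim\gamma$, with a constant independent of $d$. If a stable $C$ stabilizes $FP$, then the stable controller $FC$ stabilizes $P$ with the same sensitivity. So Eq.\ (\ref{Klow}) holds for $FP$ as well.

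In every case the margin is at least $c_5\gamma$, for an absolute $c_5>0$. Take $\gamma=\delta/c_5$. For small $\delta$ we have $\gamma<1/2$ and $\Lambda\ge L/2$, and the theorem follows. $\blacksquare$

\medskip
Theorems \ref{plants} and \ref{lower} prove Eq.\ (\ref{law}). We can now also give the growth of Treil's constant.

\begin{thm}{\em Let $M(\delta)$ be the infimum of the constants $M$ with the following property. Whenever $f_1,f_2\in H^\infty$ have norm at most one and $|f_1|+|f_2|\ge\delta$, the equation $f_1g_1+f_2g_2=1$ has a solution with $g_1$, $1/g_1$ and $g_2$ all of $H^\infty$ norm at most $M$. Then
$$\ln M(\delta)\asymp\frac1\delta\ln\frac e\delta\qquad\text{as }\delta\to0 .$$}
\end{thm}

\pf For the upper bound, apply Theorem \ref{main} to $D=f_1/\sqrt2$ and $N=f_2/\sqrt2$, with $\delta/2$ in place of $\delta$. Take $g_1=1/(\sqrt2U)$ and $g_2=Cg_1$. For the lower bound, let $f_1=D$ and $f_2=N$ be the Blaschke products of Theorem \ref{lower}. Any solution gives a stable stabilizing controller $C=g_2/g_1$, and its sensitivity satisfies $\|S\|_\infty=\|g_1\|_\infty$. $\blacksquare$

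\section{Conclusions}

The PIP decides whether a stable stabilizing controller exists. The margin by which it holds decides the worst-case performance of the best such controller. For SISO plants with margin at least $\delta$, the logarithm of the worst-case optimal sensitivity peak has order $\delta^{-1}\ln(e/\delta)$ for small $\delta$, at every relative degree. High plant order therefore cannot degrade the achievable gains beyond this bound. A small margin, however, can make every stable design exponentially more sensitive than a good unstable one.

The passage from real to integer unknowns, which \cite{fc} uses as a design device, gives the sharp bound when it is applied to branch numbers.

We have not optimized the absolute constants, and we have not bounded the orders of the controllers in Theorem \ref{plants} or of the plants in Theorem \ref{lower}. The sharp cost at a fixed order, and the sharp cost for multivariable plants, are not determined here.

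\begin{thebibliography}{99}
\bibitem{youla} D. C. Youla, J. J. Bongiorno and C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, {\em Automatica} 10 (1974), 159--173.
\bibitem{smith} M. C. Smith and K. P. Sondergeld, On the order of stable compensators, {\em Automatica} 22 (1986), 127--129.
\bibitem{gundes} A. N. G\"unde\c{s} and H. \"Ozbay, Strong stabilization of high order plants, {\em Automatica} 140 (2022), 110256.
\bibitem{ganesh} C. Ganesh and J. B. Pearson, Design of optimal control systems with stable feedback, {\em Proc.\ American Control Conference} (1986), 1969--1973.
\bibitem{gumussoy} S. Gumussoy and H. \"Ozbay, Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems, {\em IEEE Trans.\ Automat.\ Control} 54 (2009), 590--595.
\bibitem{fc} A. H. Faruqi and A. Chatterjee, New method for SISO strong stabilization with advantages over existing methods, arXiv:2312.01920.
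\bibitem{trent} T. T. Trent, A new estimate for the vector valued corona problem, {\em J. Funct.\ Anal.} 189 (2002), 267--282.
\bibitem{treil02} S. Treil, Estimates in the corona theorem and ideals of $H^\infty$: a problem of T. Wolff, {\em J. Anal.\ Math.} 87 (2002), 481--495.
\bibitem{treil92} S. Treil, The stable rank of the algebra $H^\infty$ equals 1, {\em J. Funct.\ Anal.} 109 (1992), 130--154.
\bibitem{wick} B. D. Wick, Stabilization in $H^\infty_{\mathbb R}(\mathbb D)$, corrected version, arXiv:0809.1573.
\bibitem{vid} M. Vidyasagar, {\em Control System Synthesis: A Factorization Approach}, MIT Press, 1985.
\bibitem{garnett} J. B. Garnett, {\em Bounded Analytic Functions}, revised first edition, Springer, 2007.
\bibitem{nik} N. K. Nikolski, {\em Treatise on the Shift Operator}, Springer, 1986.
\bibitem{lrw} J. Lewis, J. Rossi and A. Weitsman, On the growth of subharmonic functions along paths, {\em Ark.\ Mat.} 22 (1984), 109--119.
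\bibitem{nos} A. Nicolau, J. Ortega-Cerd\`a and K. Seip, The constant of interpolation, {\em Pacific J. Math.} 213 (2004), 389--398.
\end{thebibliography}

\end{document}
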